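# Orbit-Independent Thresholds For The Controllability-Energy Test Of Missed-Thrust Recovery In Linearized Elliptic Motion

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinha and Beeson assess recovery from a missed thrust event through the ratio $r_\mathrm{e}$ of available control energy to minimum required energy. We ask how large this ratio must be to guarantee a recovery that obeys the thrust bound at every instant. We consider motion linearized about a ballistic orbit, with a Euclidean bound on the corrective acceleration. The value $r_\mathrm{e}=1$ is never a sufficient threshold. One absolute constant, however, suffices for every Keplerian ellipse and every recovery window, although the threshold for the minimum-energy control itself diverges with eccentricity. For windows of at least $N$ revolutions, the best constant valid for all ellipses is $3\pi^2/8+O(1/N)$, with limit approximately $3.70$. This uniformity is exceptional. Among the potentials $-r^{-\alpha}$ with $0<\alpha<2$, a common threshold for all bound orbits exists exactly when $2/(2-\alpha)$ is an integer, which is McGehee's condition for regularizable collisions. Uniformity also fails on every Keplerian flyby, where the worst threshold grows as the square root of the horizon, with a coefficient that we determine. For a fixed orbit and window, the certificate extends to the nonlinear dynamics when the reference is sufficiently close to that orbit and the corrective authority is sufficiently small.

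## Nomenclature

| | |
|---|---|
| $q,\ v,\ r$ | position, velocity and radius along the ballistic orbit |
| $e,\ E$ | eccentricity and eccentric anomaly |
| $\alpha$ | exponent of the potential, equal to 1 for Newtonian gravity |
| $K$ | gravity gradient along the orbit |
| $I,\ T$ | recovery window and its length |
| $\xi$ | state deviation at the end of the outage |
| $\tilde u,\ \bar u$ | corrective acceleration and its bound |
| $r_\mathrm{e}$ | controllability-energy ratio |
| $\Gamma(I)$ | least value of $r_\mathrm{e}$ that guarantees recovery |
| $p,\ \mathcal P$ | primer vector and the space of all primer vectors |
| $\langle\cdot\rangle_J$ | mean over an interval $J$ |

## I. Introduction

A low-thrust spacecraft that enters safe mode during a burn drifts away from its planned trajectory. When thrust returns, the first question is whether the remaining time and control authority suffice to remove the deviation. Margin studies answer it by re-optimizing many outage scenarios [1], and recent work replaces those solves with a learned predictor trained on one family of transfers [2].

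In their bi-level framework for missed thrust design, Sinha and Beeson [3] propose a much cheaper diagnostic. A controllability Gramian gives the least energy needed to cancel the deviation, and the energy available under the thrust bound is divided by it. They read a ratio $r_\mathrm{e}\ge1$ as energetic feasibility, and they observe much larger values in successful recoveries on eccentric orbits. An energy budget, however, may be spent in a short burst, which a bounded thruster cannot deliver. On an eccentric orbit the minimum-energy control can concentrate such bursts at periapse. It is therefore unclear whether any fixed value of $r_\mathrm{e}$ guarantees recovery, or whether values from different orbits can be compared.

The closest earlier work compares energy-limited and thrust-limited reachable sets for particular references. Merrill et al. [4] do so by sampling in the Earth–Moon system, and they point to a study of near-circular orbits by Kulik et al. Bonnard et al. [5] compare averaged minimum-time and minimum-energy transfers toward circular orbits. For a fixed linear system, the limit shapes of reachable sets over long and short horizons are studied in [6, 7]. We know of no earlier comparison that is uniform in both the orbit and the horizon.

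This paper makes three contributions, all for the linearized dynamics.

1. We prove that a single threshold on $r_\mathrm{e}$ certifies recovery on all Keplerian ellipses and all windows. Its optimal value tends to $3\pi^2/8$ as the number of revolutions grows.
2. We classify the potentials $-r^{-\alpha}$, $0<\alpha<2$, that admit such a threshold. They are exactly those whose collisions McGehee [8] showed to be regularizable.
3. We show that no horizon-independent threshold exists on a hyperbolic flyby, and we find the exact leading-order growth.

Section II defines the threshold, and §III expresses it through primer vectors. Section IV states and proves the main theorems, followed by their supporting lemmas. Section V applies them to nonlinear relative motion, and §VI concludes.

## II. Problem Formulation

Let $q(t)\in\mathbb R^3$ solve $\ddot q=-q/r^{\alpha+2}$, where $r=|q|$. In a nonrotating frame, a small deviation $x$ driven by a corrective acceleration $\tilde u$ obeys

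$$\ddot x=K(t)x+\tilde u,\qquad K=r^{-\alpha-2}\left[(\alpha+2)\,qq^\top/r^2-\mathrm{Id}\right].\tag{1}$$

An outage ends at time $\tau_2$ and leaves the deviation $\xi=(x,\dot x)(\tau_2)\neq0$. A control on $I=[\tau_2,\tau_2+T]$ *recovers* $\xi$ if it brings $(x,\dot x)$ to zero at the end of $I$. It is *admissible* if $|\tilde u|\le\bar u$ almost everywhere. As in [3], the bound applies to the correction, so $\bar u$ is the authority held in reserve beyond the nominal thrust. Componentwise bounds are treated in §V.

Following [3], we put

$$E_{\min}(\xi)=\min\left\{\int_I|\tilde u|^2dt:\ \tilde u\text{ recovers }\xi\right\},\qquad r_\mathrm{e}=\frac{T\bar u^2}{E_{\min}(\xi)}.$$

The minimum equals $\xi^\top W^{-1}\xi$, where $W$ is the controllability Gramian referred to time $\tau_2$. An admissible recovery clearly requires $r_\mathrm{e}\ge1$.

The *recovery threshold* $\Gamma(I)$ is the least number such that every deviation with $r_\mathrm{e}\ge\Gamma(I)$ has an admissible recovery. By linearity, it depends neither on $\bar u$ nor on the units of length and time.

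## III. Methodology

A *primer vector* [9] is a solution of $\ddot p=Kp$. These solutions form a six-dimensional space $\mathcal P$, and they are exactly the derivatives, at fixed time, of families of ballistic orbits through $q$. Write $\|p\|_1=\langle|p|\rangle_I$ and $\|p\|_2=\langle|p|^2\rangle_I^{1/2}$. The classical duality for minimum-norm control [10] gives

$$\Gamma(I)=\max_{0\ne p\in\mathcal P}\frac{\|p\|_2^2}{\|p\|_1^2}.\tag{2}$$

Indeed, the symmetry of $K$ gives $\frac{d}{dt}(p\cdot\dot x-\dot p\cdot x)=p\cdot\tilde u$. Hence $\tilde u$ recovers $\xi$ exactly when

$$\langle p\cdot\tilde u\rangle_I=\ell_\xi(p)\equiv T^{-1}(\dot p\cdot x-p\cdot\dot x)(\tau_2)\qquad\forall p\in\mathcal P.$$

The map $\xi\mapsto\ell_\xi$ is an isomorphism onto $\mathcal P^*$. By the Hahn–Banach theorem, the least peak of a recovering control is attained and equals the norm of $\ell_\xi$ dual to $\|\cdot\|_1$. Likewise, $(E_{\min}/T)^{1/2}$ is its norm dual to $\|\cdot\|_2$. The largest ratio of these dual norms is $\max\|p\|_2/\|p\|_1$, which proves Eq. (2).

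This argument applies to any continuous symmetric $K$, and it has three consequences.

* We always have $\Gamma(I)>1$, because some nonzero primer vector vanishes at a point of $I$ and so has nonconstant magnitude.
* For a fixed window, $\Gamma(I)$ is continuous in $K$ with respect to the uniform norm.
* The minimum-energy controls are exactly the primer vectors. The threshold that makes the minimum-energy control itself admissible is therefore

$$\Gamma_{\mathrm{ME}}(I)=\max_{0\ne p\in\mathcal P}\frac{\sup_I|p|^2}{\|p\|_2^2}.\tag{3}$$

## IV. Theoretical Results: Thresholds For The Energy Ratio

### A. Mathematical Preliminaries

#### 1. Assumptions

**(A1) Force law:** $0<\alpha<2$.

**(A2) Orbit:** $q$ has nonzero angular momentum. No lower bound on its periapse radius is imposed.

#### 2. Additional Notation

We identify the orbital plane with $\mathbb C$. Every primer vector splits into an in-plane primer vector $p_\parallel$ and an out-of-plane component $z$. The latter solves the same scalar equation as the coordinates of $q$, so $z=\operatorname{Re}(cq)$ for some $c\in\mathbb C$. For a vector function with components $f_j$, we use Minkowski's inequality in the form

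$$\langle|f|\rangle^2\ge\sum_j\langle|f_j|\rangle^2.\tag{4}$$

*Keplerian ellipses.* Take the semimajor axis to be 1, so that the period is $2\pi$, and put $\beta=\sqrt{1-e^2}$. Then

$$q=\cos E-e+i\beta\sin E,\qquad t=E-e\sin E,\qquad r=1-e\cos E,\qquad rv=-\sin E+i\beta\cos E.$$

Time translation, rotation, variation of $e$ and scaling give the in-plane basis

$$v,\qquad p_2=-ir-(\beta\cos E)v,\qquad p_3=-\beta-ie\sin E+(\beta\sin E)v,\qquad tv-\tfrac23q.\tag{5}$$

Here $p_2=(iq-\beta v)/e$, extended to $e=0$ by continuity, and $p_3=\beta\,\partial_eq$ at fixed $t$. The out-of-plane solutions are spanned by $\cos E-e$ and $\sin E$.

An unsubscripted mean of a periodic function is its time mean over one period. Using $dt=r\,dE$ and $r|v|^2=2-r$, one finds that $v,p_2,p_3$ are orthogonal for this mean, with

$$\langle|v|^2\rangle=1,\qquad\langle|p_2|^2\rangle=\tfrac52,\qquad\langle|p_3|^2\rangle=\tfrac12(5\beta^2+e^2).\tag{6}$$

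*General exponents.* Let $k=2/(2-\alpha)>1$, and let $h=\frac12|v|^2-r^{-\alpha}/\alpha$ be the energy. The generalized Levi-Civita substitution [8, 11] is $q=\zeta^k$, $dt=k|\zeta|^{2k-2}ds$. With primes denoting $d/ds$, it transforms the motion into

$$v=\frac{\zeta'}{\bar\zeta^{\,k-1}},\qquad\tfrac12|\zeta'|^2-h|\zeta|^{2k-2}=\frac1\alpha,\qquad\zeta''=(2k-2)h|\zeta|^{2k-4}\zeta.\tag{7}$$

### B. Main Theorems

**Theorem 1 (One Threshold For All Keplerian Ellipses).** *Let $\alpha=1$ and $0\le e<1$, and put $c_0=\sqrt{8/(3\pi^2)}$.*

*(i) Every window satisfies $1<\Gamma(I)<3\cdot10^7$.*

*(ii) If $I$ consists of $N\ge6$ whole revolutions, starting at any phase, then*
$$\Gamma(I)\le\left(\frac{N+3}{c_0N-3}\right)^2.$$

*(iii) The supremum $\Gamma_N$ of $\Gamma(I)$ over all ellipses and all windows lasting at least $N$ periods satisfies*
$$\frac{3\pi^2}{8}\le\Gamma_N\le\frac{3\pi^2}{8}+O(1/N).$$

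*(iv) Over any whole number of revolutions, $\Gamma_{\mathrm{ME}}(I)\ge(1+e)/(1-e)$.*

*Proof.* Part (i) follows from §III and Lemma 1. Part (iv) follows by taking $p=v$ in Eq. (3).

**Step 1: Separating the two time scales.** Let $I$ consist of $N$ whole periods. By Eq. (5), every primer vector has the form

$$p=A(t)v-\tfrac23\gamma q+w,\qquad A(t)=A_0+\gamma t,$$

where $w$ is a periodic primer vector with $\langle v\cdot w\rangle=0$. Draw $t$ uniformly from $I$, and then draw $y$ uniformly from the one of the $N$ periods that contains $t$. Then $y$ is uniform on $I$ and independent of $t$ modulo $2\pi$.

Set $\hat p=A(y)v(t)+w(t)$, and take norms over the pair $(t,y)$. By Eq. (6),

$$\|\hat p\|_2^2=\langle A^2\rangle_I+\langle|w|^2\rangle\ge\gamma^2\pi^2N^2/3.$$

Given $t$, the mean of $(t-y)^2$ is at most $4\pi^2/3$. Since $r\le2$, it follows that

$$\|p-\hat p\|_2\le|\gamma|\left(\frac{2\pi}{\sqrt3}+\frac43\right)\le\frac3N\|\hat p\|_2.\tag{8}$$

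**Step 2: Upper bounds.** Apply Lemma 2 for each $y$, then Eq. (4), and then the affine inequality (15) of the Appendix. This gives

$$\frac{\pi^2}{4}\|\hat p\|_1^2\ge\left\langle\sqrt{A^2+\tfrac23\langle|w|^2\rangle}\right\rangle_I^2\ge\langle|A|\rangle_I^2+\tfrac23\langle|w|^2\rangle\ge\tfrac23\|\hat p\|_2^2.$$

Thus $\|\hat p\|_1\ge c_0\|\hat p\|_2$, and Eq. (8) yields (ii).

Now lengthen the window by less than one period. On the added part, $|A|$ and $|\gamma|$ are $O(\|\hat p\|_2)$ with absolute constants. Hence $\int|p|^2dt$ and $T$ each grow by a factor $1+O(1/N)$, while $\int|p|\,dt$ does not decrease. This proves the upper bound in (iii).

**Step 3: Sharpness.** Take $w=0$ and let $A$ attain equality in the first inequality of (15). By Eq. (8), as $N\to\infty$,

$$\frac{\|p\|_2^2}{\|p\|_1^2}\to\frac{3}{2\langle|v|\rangle^2},\qquad\langle|v|\rangle=\frac1{2\pi}\int_0^{2\pi}\sqrt{1-e^2\cos^2E}\,dE.\tag{9}$$

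The mean speed tends to $2/\pi$ as $e\to1$, which proves the lower bound in (iii). ∎

Part (iv) shows that the uniform threshold cannot be obtained by checking the minimum-energy control against the thrust bound. The next theorem shows that it is also lost under every sufficiently small change of the exponent in Newton's law.

**Theorem 2 (Force Laws That Admit A Common Threshold).** *Under (A1) and (A2), the supremum of $\Gamma(I)$ over all negative-energy orbits and all windows is finite if and only if $\alpha=2-2/k$ for an integer $k\ge2$.*

*Proof.* Sufficiency is Lemma 3. Suppose that $k=2/(2-\alpha)$ is not an integer. After a rescaling of $s$, Eq. (7) gives the zero-energy orbit $q=(1+is)^k$, with $dt$ proportional to $(1+s^2)^{k-1}ds$. Consider the out-of-plane primer vector

$$z=\operatorname{Im}\big(\exp(ik\pi/2)\,q\big)=(1+s^2)^{k/2}\sin\big(k(\tfrac\pi2+\arctan s)\big).$$

As $s\to-\infty$ we have $z=O(|s|^{k-1})$. As $s\to+\infty$ we have $z\sim s^k\sin k\pi$, and $\sin k\pi\ne0$.

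Take the window $-S\le s\le\sigma$, with $\sigma^{3k-1}=S^{3k-2}$ and $S\to\infty$. For some $c>0$,

$$T\ge cS^{2k-1},\qquad\int z^2dt\ge c\,\sigma^{4k-1},\qquad\int|z|\,dt=O(\sigma^{3k-1}).$$

By Eq. (2), $\Gamma(I)$ is at least a positive constant times $(S/\sigma)^{2k-1}$, which diverges. For each fixed window, a slight reduction of the periapse speed gives a negative-energy orbit with nearly the same threshold. ∎

**Theorem 3 (Growth Of The Threshold On A Flyby).** *Fix a Keplerian hyperbola with eccentricity $e>1$, gravitational parameter $\mu$ and excess speed $v_\infty$, and let $n=v_\infty^3/\mu$. As $T\to\infty$,*

$$\sup_{|I|=T}\Gamma(I)\sim\frac{\sqrt{3(1+\sqrt2)}}{4e}\,\sqrt{nT}.$$

*Proof.* Take $\mu=v_\infty=1$, put periapse at $t=0$, and use the maps $a_\pm$ and $d$ of Lemma 4.

**Step 1: Lower bound.** Let $b$ be a unit vector normal to the incoming velocity. Choose $p_0\in\ker a_-$ with $d(p_0)=b$, and choose $p_1$ with $a_-(p_1)=b$. Put

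$$p=p_0+(\sqrt2/T)p_1,\qquad I=[\sigma\sqrt T-T,\ \sigma\sqrt T],\qquad a=2/e^2.$$

For $-1\le y<0$, the vector $p(Ty)$ converges boundedly to $(1+\sqrt2y)b$. The outgoing slope $|a_+(p)|$ tends to $a$. Therefore

$$T^{-1}\!\int_I|p|\,dt\to\sqrt2-1+\tfrac12a\sigma^2,\qquad T^{-3/2}\!\int_I|p|^2dt\to\tfrac13a^2\sigma^3.$$

The choice $\frac12a\sigma^2=3(\sqrt2-1)$ gives the stated coefficient.

**Step 2: Locating the worst windows.** Consider windows $I=[s-T,s]$ with $T\to\infty$ and $\Gamma(I)\ge c\sqrt T$ for some $c>0$. By Step 1, only such windows matter. By the symmetry of the hyperbola, we may assume $s\le T/2$. Let $p$ maximize Eq. (2), normalized by $\int_I|p|\,dt=T$. Fix $\varepsilon>0$ and take $t_0$ from Lemma 4(iv).

The part of $I$ before $-t_0$ has length at least $T/2-t_0$, so $|p|=O(1)$ there. Since $\Gamma(I)\to\infty$, we must have $s>-t_0$. The bound on $[-t_0-1,-t_0]$ then keeps $p$ in a bounded subset of $\mathcal P$. In particular, $|p|=O(1)$ on $I$ up to time $t_0$, which forces $s>t_0$.

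On $[t_0,s]$, parts (i) and (iv) of Lemma 4 give $\sup|p|=O(\min\{s,\,T/(s-t_0)\})$. Our normalization gives $\sup_I|p|\ge\Gamma(I)\ge c\sqrt T$. Hence $s/\sqrt T$ stays between two positive constants.

**Step 3: Passing to the limit.** Along a subsequence, $s/\sqrt T\to\sigma$ and $p\to p_\infty$. The limit is bounded for $t\le0$, so $a_-(p_\infty)=0$. Put $a=|a_+(p_\infty)|$ and $\theta=\frac12a\sigma^2$.

By Lemma 4(i), $T^{-1}\int_{t_0}^s|p|\,dt\to\theta$. The mean of $|p|$ over $[s-T,-t_0]$ therefore tends to $1-\theta$. Parts (iii) and (iv) of the lemma now give

$$a\le\frac2{e^2}|d(p_\infty)|\le\frac2{e^2}(1+\sqrt2+\varepsilon)(1-\theta).$$

Since $\theta^3(1-\theta)\le27/256$, we obtain

$$\frac{\Gamma(I)}{\sqrt T}\to\frac{a^2\sigma^3}3=\frac{\sqrt{8a\theta^3}}{3}\le\frac{\sqrt{3(1+\sqrt2+\varepsilon)}}{4e}.$$

Every subsequence has a further subsequence of this kind, and $\varepsilon$ is arbitrary. ∎

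### C. Supporting Lemmas

#### 1. Arbitrary Windows On An Ellipse

We use the following inequality from Erdélyi [12, Theorem 2.3], whose constant is due to Denisov. If $f(s)=\sum_{j=1}^mc_j\exp(i\lambda_js)$, with $c_j\in\mathbb C$ and $\lambda_j\in\mathbb R$, then on every interval $J$,

$$\sup_J|f|\le\frac{\pi m}{2}\langle|f|^2\rangle_J^{1/2}.\tag{10}$$

By taking limits, it also holds when a pair of terms is replaced by $(c_1+c_2s)\exp(i\lambda s)$.

**Lemma 1 (Uniform Bound).** *On every Keplerian ellipse, every window satisfies $\Gamma(I)\le(162\pi^3)^2<3\cdot10^7$.*

*Proof.* **Step 1: Removing the periapse peak.** Put $\zeta=\sqrt{1-e}\cos\frac E2+i\sqrt{1+e}\sin\frac E2$. Then $q=\zeta^2$, $r=|\zeta|^2$ and $\bar\zeta v=2\,d\zeta/dE$. Let $g=|\zeta|$ and $F=\bar\zeta\,(p_\parallel,z)\in\mathbb C^2$. If $J$ is the range of $E$ on $I$, then

$$\frac{\|p\|_2^2}{\|p\|_1^2}=\frac{\langle g^2\rangle_J\,\langle|F|^2\rangle_J}{\langle g|F|\rangle_J^2}.\tag{11}$$

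By Eq. (5), both components of $F$ lie in the span of the six functions $\exp(\pm iE/2)$, $E\exp(\pm iE/2)$ and $\exp(\pm3iE/2)$. Rescale $F$ and $g$ so that $\langle|F|^2\rangle_J=1$ and $\max_Jg=1$. Equation (10) then gives $|F|\le3\pi$.

**Step 2: Bounding the set where $g$ is small.** Project the rescaled $\zeta$ on its direction at a maximum point of $g$. This gives a real sinusoid $f$ with $|f|\le g$ and $\max_J|f|=1$. Cut $J$ at the zeros of $f$, so that $|f|$ is concave on each piece.

Let $0<\varepsilon<1$. On a piece where $|f|$ reaches 1, the set $\{|f|\le\varepsilon\}$ occupies a fraction at most $\varepsilon$. A longest piece reaches 1, because its graph contains a translated or reflected copy of the graph on every other piece. Only the two end pieces can fail to reach 1, and each contributes no more than a longest piece. Hence $\{g\le\varepsilon\}$ occupies a fraction at most $3\varepsilon$ of $J$.

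**Step 3: Combining the bounds.** We obtain

$$\langle g|F|\rangle_J\ge\frac1{3\pi}\int_0^1\big\langle|F|^2\,\mathbf 1_{g>\varepsilon}\big\rangle_J\,d\varepsilon\ge\frac1{3\pi}\int_0^1(1-27\pi^2\varepsilon)_+\,d\varepsilon=\frac1{162\pi^3}.$$

Substitution in Eq. (11) completes the proof. ∎

#### 2. Periodic Primer Vectors

The sharp constant in Theorem 1 rests on the next inequality, which becomes an equality for $w=0$ as $e\to1$.

**Lemma 2 (Mean Magnitude Over One Revolution).** *On a Keplerian ellipse, let $w$ be a periodic primer vector with $\langle v\cdot w\rangle=0$. For every $A\in\mathbb R$,*

$$\frac{\pi^2}{4}\langle|Av+w|\rangle^2\ge A^2+\tfrac23\langle|w|^2\rangle.$$

*Proof.* Write $w_\parallel=Bp_2+Cp_3$, and let $z=b_1(\cos E-e)+b_2\sin E$ be the out-of-plane component. Let $X,Y,Z$ be $\pi/2$ times the time means of the absolute Cartesian components of $p=Av+w$. By Eqs. (4) and (6), it suffices to show that $Z^2\ge\langle z^2\rangle$ and

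$$X^2+Y^2\ge A^2+\beta^2C^2+\tfrac53B^2+\tfrac13(2-e^2)C^2.\tag{12}$$

**Step 1: Testing against harmonics.** The time mean of an absolute component is the $E$-mean of $|f|$, where $f$ is $r$ times that component. Each such $f$ is a trigonometric polynomial of degree at most two. The function $\operatorname{sgn}\cos(E-E_0)$ is orthogonal to harmonics zero and two. Testing against it shows that $\pi/2$ times the $E$-mean of $|f|$ is at least the amplitude of the first harmonic of $f$.

For $f=rz$, this gives

$$Z^2\ge(1+e^2)^2b_1^2+b_2^2\ge(\tfrac12+2e^2)b_1^2+\tfrac12b_2^2=\langle z^2\rangle.$$

**Step 2: Five in-plane bounds.** With $D=\beta A+2eB$, Eq. (5) gives

$$\begin{aligned}rp_x&=-A\sin E+\beta B\sin E\cos E-\beta C(1-e\cos E+\sin^2E),\\ rp_y&=D\cos E-B(1+\cos^2E)+C\sin E\,(\cos E-e).\end{aligned}$$

We claim that

$$\begin{gathered}X^2\ge\tfrac{11}2\beta^2C^2,\qquad Y^2\ge\tfrac{11}2B^2,\qquad Y^2\ge D^2+e^2C^2,\\ Y\ge\tfrac12(1+e^2)|C|,\qquad X^2\ge A^2+\beta^2C^2.\end{gathered}\tag{13}$$

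The first two follow from the $E$-means $-\frac32\beta C$ and $-\frac32B$, since $9\pi^2/16>11/2$. The third follows from Step 1. The fourth follows by keeping only the odd part of $rp_y$, since $|\sin E\,(\cos E-e)|$ has mean $(1+e^2)/\pi$.

For the fifth, average $rp_x$ with its reflection under $E\mapsto\pi-E$. This leaves $-A\sin E-\beta C(1+\sin^2E)$. Pairing $E$ with $-E$ then gives, for every $\phi\in[0,\pi/2]$,

$$X\ge\int_0^{\pi/2}\max\{|A|\sin E,\ \beta|C|\}\,dE\ge\beta|C|\phi+|A|\cos\phi.$$

Use $\phi\ge\sin\phi$ and maximize over $\phi$.

**Step 3: The case $e^2\ge5/8$.** The second and fourth bounds in (13) give

$$\tfrac53B^2+\tfrac13(2-e^2)C^2\le\left(\frac{10}{33}+\frac{4(2-e^2)}{3(1+e^2)^2}\right)Y^2\le\left(\frac{10}{33}+\frac{352}{507}\right)Y^2\le Y^2.$$

Adding the fifth bound proves Eq. (12).

**Step 4: The case $e^2\le5/8$.** Combine the first and fifth bounds with weights $\lambda=\frac{25}{108}\beta^2$ and $1-\lambda$. Combine the second and third with equal weights. The excess of $X^2+Y^2$ over the right side of Eq. (12) is then at least

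$$\tfrac1{24}(5e^2-3)^2C^2+\left(\tfrac12D^2+\tfrac{13}{12}B^2\right)-\tfrac{25}{108}(D-2eB)^2.$$

By the Cauchy–Schwarz inequality,

$$(D-2eB)^2\le\left(2+\tfrac{48}{13}e^2\right)\left(\tfrac12D^2+\tfrac{13}{12}B^2\right)\le\tfrac{56}{13}\left(\tfrac12D^2+\tfrac{13}{12}B^2\right).$$

Since $25\cdot56<108\cdot13$, the excess is nonnegative. ∎

#### 3. Regularizable Force Laws

For $k\ge3$, the regularized motion is anharmonic and Eq. (10) no longer applies. We replace it with two known devices. The first is an ascending-chain argument for polynomial vector fields, as in Novikov and Yakovenko [13]. The second is the averaging of a recurrence over its step, in the manner of the Turán-type arguments of Kós described in [12].

**Lemma 3 (Uniform Bound For Integer $k$).** *If $k=2/(2-\alpha)$ is an integer, then $\Gamma(I)$ is bounded by a constant depending only on $k$, over all negative-energy orbits satisfying (A2) and all windows.*

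*Proof.* By scaling, take $h=-1$. By the continuity of $\Gamma$, we may exclude circular orbits. Put $G=\zeta^{k-1}$ and $F=\bar G\,(p_\parallel,z)$. Equation (11) holds with $g=|G|$, where $J$ is now the range of $s$. It therefore suffices to prove

$$\sup_J|F|\ \sup_J|G|\le M\,\langle|F||G|\rangle_J,\tag{14}$$

with $M$ depending only on $k$.

**Step 1: A differential equation with bounded coefficients.** Realize $p_\parallel$ by a family of planar orbits. Let $w,\tau,\eta$ be the variations of $\zeta,t,h$ at fixed $s$. Then $p_\parallel=k\zeta^{k-1}w-v\tau$, so

$$F=\big(k|\zeta|^{2k-2}w-\zeta'\tau,\ \ \bar\zeta^{\,k-1}\operatorname{Re}(c\zeta^k)\big).$$

Regard $y=(\zeta,\zeta')$ and $\ell=(w,w',\tau,\eta,c)$ as real vectors. Since $k\ge2$ is an integer, $y'$ is polynomial in $y$, and $\ell'$ is linear in $\ell$ with coefficients polynomial in $y$. Hence every derivative $F^{(j)}$ is linear in $\ell$ with polynomial coefficients, and every $G^{(j)}$ is polynomial in $y$.

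The pairs $(F^{(j)},G^{(j)})$ thus lie in one finitely generated module over $\mathbb R[y]$. By Hilbert's basis theorem, some pair is a combination of its predecessors. Both $F$ and $G$ therefore solve an equation

$$f^{(m)}=\sum_{j<m}a_j(y(s))f^{(j)},$$

where $m$ and the polynomials $a_j$ depend only on $k$. The energy relation in Eq. (7) confines $y$ to a fixed compact set, so the coefficients are uniformly bounded.

**Step 2: Intervals of bounded length.** Suppose that no constant works in Eq. (14) along a sequence of intervals of bounded length. Rescale each interval to $[0,1]$, which keeps the coefficients bounded. Normalize $F$ and $G$ so that their jets of order $m-1$ at $0$ have unit norm.

By Grönwall's inequality, these jets are uniformly bounded above and away from zero on $[0,1]$. A subsequence converges in $C^{m-1}$ to functions whose jets vanish nowhere. The limits have isolated zeros, so the integral of the product of their magnitudes is positive. This is a contradiction.

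**Step 3: The radial period.** By Eq. (7), $\rho=|\zeta|^2$ satisfies $\rho''=4/\alpha-4k\rho^{k-1}$. Let $\rho_0>0$ be the equilibrium of this oscillator. Then

$$(\rho-\rho_0)''+\kappa(s)(\rho-\rho_0)=0,\qquad\kappa(s)\ge4k\rho_0^{k-2}.$$

Sturm comparison bounds the period $S$ of $\rho$ in terms of $k$. Step 2 therefore covers all intervals of length at most $13S$.

**Step 4: The period map.** Over one radial period, of duration $T_r$ in physical time, the orbit turns through a rotation $O$. Define $(Up)(t)=O^{-1}p(t+T_r)$. This map acts on $\mathcal P$ and preserves the symplectic form $p_a\cdot\dot p_b-\dot p_a\cdot p_b$.

On out-of-plane solutions, $U$ rotates the coefficient $c$. In the plane, it fixes $v$ and $iq$. These two solutions are independent and have zero symplectic product, so they span a Lagrangian plane. The quotient by that plane is dual to it, so $U$ also acts as the identity on the quotient. All six eigenvalues of $U$ therefore have modulus one.

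**Step 5: Long intervals.** Let $N=\lfloor|J|/S\rfloor\ge13$. Cover $J$ by consecutive periods $J_0,\dots,J_N$, the first $N$ of which lie in $J$. Put $m_j=\sup_{J_j}|F|$. This is the norm of $U^jp$ for the norm $p\mapsto\sup_{J_0}|G||p|$.

For every nonzero integer $l$, the Cayley–Hamilton theorem applied to $U^l$ gives

$$m_j\le\sum_{\nu=1}^6\binom6\nu m_{j+\nu l}.$$

Let $N_0=\lfloor(N-1)/12\rfloor\ge N/24$. For each $0\le j\le N$, one sign of $l$ keeps all indices on the right in $\{0,\dots,N-1\}$ whenever $1\le|l|\le N_0$. Averaging over these values of $l$ yields

$$\sup_J|F|\le\frac{63\cdot24}{N}\sum_{j<N}m_j.$$

The function $|G|$ has the same maximum on every period. Applying Step 2 to each $J_j$ with $j<N$ and summing proves Eq. (14). ∎

#### 4. Scattering Of Primer Vectors

On a flyby, a primer vector can remain bounded on the incoming leg and grow linearly on the outgoing leg. The last lemma quantifies this conversion.

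**Lemma 4 (Primer Vectors On A Hyperbola).** *Fix a Keplerian hyperbola with $\mu=v_\infty=1$, periapse at $t=0$ and asymptotic velocities $v_\pm$.*

*(i) The limits $a_\pm(p)=\lim_{t\to\pm\infty}\dot p$ exist. For $\pm t\ge0$, we have $p(t)=a_\pm(p)t+O(\log(2+|t|))$, uniformly on bounded subsets of $\mathcal P$.*

*(ii) The map $a_-:\mathcal P\to\mathbb R^3$ is onto, and $d(p)=\lim_{t\to-\infty}p(t)$ is an isomorphism from $\ker a_-$ to $\mathbb R^3$.*

*(iii) On $\ker a_-$, we have $|a_+(p)|=(2/e^2)\,|d(p)\times v_-|$.*

*(iv) For each $\varepsilon>0$ there is $t_0>0$ such that $\sup_J|p|\le(1+\sqrt2+\varepsilon)\langle|p|\rangle_J$ for all $p\in\mathcal P$ and all bounded intervals $J\subset\{|t|\ge t_0\}$.*

*Proof.* **Step 1: Asymptotics.** We have $K=O((1+|t|)^{-3})$. Grönwall's inequality for $|p|/(1+|t|)$ gives $p=O(1+|t|)$. Hence $\ddot p=O((1+|t|)^{-2})$, which proves (i).

If $a_-(p)=0$, insert the logarithmic bound into $\ddot p=Kp$. This shows that $p$ converges at $-\infty$, that $\dot p=O(t^{-2})$ there, and that

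$$p(t)=d(p)+\int_{-\infty}^t(t-s)K(s)p(s)\,ds.$$

The integral operator is a contraction on a sufficiently remote half-line, so $d$ is injective. Since $\dim\ker a_-\ge3$, part (ii) follows.

**Step 2: The outgoing slope.** Choose axes in which $v_\pm=(\mp1,\sqrt{e^2-1},0)/e$. The angular momentum is then $L=(0,0,\sqrt{e^2-1})$. Let $p\in\ker a_-$ and $a=a_+(p)$.

The variations of the first integrals along $p$ are constant in time. At $-\infty$, the energy variation vanishes and $\delta L=d(p)\times v_-$. Evaluating the energy variation at $+\infty$ gives $v_+\cdot a=0$. Equating the variations of the eccentricity vector $v\times L-q/r$ at the two ends then gives

$$a-a\times L=(v_+-v_-)\times\big(d(p)\times v_-\big).$$

The right side vanishes when $d(p)$ is parallel to $v_-$. For the in-plane unit normal to $v_-$, it is an in-plane vector of length $2/e$. For the out-of-plane unit vector, it is an out-of-plane vector of length $2/e^2$. The map $a\mapsto a-a\times L$ preserves the plane, multiplies lengths in it by $e$, and fixes its normal. This proves (iii).

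**Step 3: Remote intervals.** For $J=[t_1,t_2]$ with $t_1\ge t_0$, let $f(t)=p(t_1)+(t-t_1)\dot p(t_2)$. Two integrations of $\ddot p=Kp$ give $\sup_J|p-f|=O(1/t_0)\sup_J|p|$. Part (iv) now follows from the second inequality in (15). The incoming leg is symmetric. ∎

## V. Application: Relative Spacecraft Motion

### A. Interpreting The Energy Ratio

The Clohessy–Wiltshire–Hill and Tschauner–Hempel equations are Eq. (1), with $\alpha=1$, written in the target's rotating frame. The change of frame preserves $|\tilde u|$, so Theorem 1 applies to both. In [3], the correction is bounded componentwise and $\bar u$ is the Euclidean norm of the vector of bounds. With equal bounds, that cube lies between the balls of radii $\bar u/\sqrt3$ and $\bar u$. Its threshold therefore lies between $\Gamma(I)$ and $3\Gamma(I)$.

Table 1 collects the results. Its first row follows by rescaling the window to unit length, which sends $K$ to zero, and then applying (15).

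**Table 1. Keplerian recovery thresholds under a Euclidean bound**

| Orbit and window | Threshold |
|---|---|
| Fixed orbit, $T\to0$ | tends to $3/2$ |
| Any ellipse, any window | below an absolute constant |
| Any ellipse, $N\ge20$ whole revolutions | below $10$ |
| Supremum over ellipses, $N\to\infty$ | tends to $3\pi^2/8$ |
| Fixed hyperbola, worst window, $T\to\infty$ | grows like $0.67\sqrt{nT}/e$ |

Over sufficiently many revolutions, every deviation can thus be removed with a peak correction at most $1.93$ times the root-mean-square value of the minimum-energy control, whatever the eccentricity.

### B. Nonlinear Recovery Along A Thrusting Reference

The Gramian in [3] is evaluated along a thrusting leader trajectory near the target. The certificate carries over to this setting locally.

**Corollary 1 (Nonlinear Recovery).** *Fix a Keplerian target orbit $q$ satisfying (A2), a window $I$ and a number $\kappa>\Gamma(I)$. There is $\varepsilon_0>0$, depending on these data, with the following property. Let a leader $q^\dagger$ move in the same gravity field with thrust $u^\dagger$, and suppose that $|q^\dagger-q|\le\varepsilon_0$ on $I$ and $\bar u\le\varepsilon_0$. If the ratio computed along the leader satisfies $r_\mathrm{e}\ge\kappa$, then some thrust $u^\dagger+\tilde u$ with $|\tilde u|\le\bar u$ returns the nonlinear follower exactly to the leader's state at the end of $I$.*

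*Proof.* By continuity, there is $\theta>0$ such that the threshold along every sufficiently close leader is at most $\kappa/(1+2\theta)^2$. Use the norm $\|\xi\|=(E_{\min}(\xi)/T)^{1/2}$, which is equivalent to the Euclidean norm uniformly over these leaders. Put $\rho=\bar u/\sqrt\kappa$. The given deviation satisfies $\|\xi\|\le\rho$, and every deviation of norm at most $(1+2\theta)\rho$ has an admissible linear recovery.

Choose a convex polytope between the balls of radii $(1+\theta)\rho$ and $(1+2\theta)\rho$. Triangulate it and interpolate admissible recoveries chosen at the vertices. This assigns to each point $\xi'$ of the polytope an admissible linear recovery that depends continuously on $\xi'$.

Integrate the nonlinear deviation equation backward from zero under this control, and let $\Psi(\xi')$ be the resulting deviation at $\tau_2$. Taylor's theorem and Grönwall's inequality give $\|\Psi(\xi')-\xi'\|=O(\bar u^2)$, which is at most $\theta\rho$ when $\varepsilon_0$ is small. The continuous map $\xi'\mapsto\xi+\xi'-\Psi(\xi')$ therefore sends the ball of radius $\theta\rho$ about $\xi$ into itself. Brouwer's theorem gives a fixed point, at which $\Psi(\xi')=\xi$. ∎

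## VI. Conclusion

For motion linearized about a Keplerian ellipse, the controllability-energy ratio decides bounded-thrust recoverability up to an absolute factor. A ratio below one excludes recovery. Over sufficiently many revolutions, any fixed ratio above $3\pi^2/8$ guarantees it at every eccentricity, and no smaller constant has this property. Among the power laws considered, a common threshold exists exactly when collisions are regularizable. On a flyby, the required margin grows without bound.

The explicit constant in Theorem 1(i) is crude, and the optimal constant over all windows, including fractions of a revolution, remains open. For a specific window, Eq. (2) gives the exact threshold as a maximization in six variables. The nonlinear guarantee is local, and we have not shown its range of validity to be uniform in the orbit or the horizon. Extending it to references that depart substantially from a ballistic orbit is a natural next step.

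## References

[1] Laipert, F. E., and Longuski, J. M., "Automated Missed-Thrust Propellant Margin Analysis for Low-Thrust Trajectories," *Journal of Spacecraft and Rockets*, Vol. 52, No. 4, 2015, pp. 1135–1143.

[2] Pilav, S. O., "One Neural Operator for Re-planning Low-Thrust Cislunar Transfers after Thrust Outages, at the Original or a Later Arrival," arXiv:2611.33188, 2026.

[3] Sinha, A., and Beeson, R., "Bi-Level Optimal Control Framework For Missed-Thrust-Design With First-Order Bounds On Maximum Missed-Thrust-Duration," arXiv:2512.18984, 2025.

[4] Merrill, C. C., Kulik, J., Bryan, M. J., and Savransky, D., "Mass-Optimal Low-Thrust Forced Periodic Trajectories in the Earth-Moon CR3BP," arXiv:2502.05140, 2025.

[5] Bonnard, B., Henninger, H. C., Němcová, J., and Pomet, J.-B., "Time Versus Energy in the Averaged Optimal Coplanar Kepler Transfer towards Circular Orbits," *Acta Applicandae Mathematicae*, Vol. 135, 2015, pp. 47–80.

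[6] Figurina, T. Y., and Ovseevich, A. I., "Asymptotic Behavior of Attainable Sets of Linear Periodic Control Systems," *Journal of Optimization Theory and Applications*, Vol. 100, No. 2, 1999, pp. 349–364.

[7] Goncharova, E., and Ovseevich, A., "Birth of the Shape of a Reachable Set," arXiv:1312.4155, 2013.

[8] McGehee, R., "Double Collisions for a Classical Particle System with Nongravitational Interactions," *Commentarii Mathematici Helvetici*, Vol. 56, 1981, pp. 524–557.

[9] Lawden, D. F., *Optimal Trajectories for Space Navigation*, Butterworths, London, 1963.

[10] Luenberger, D. G., *Optimization by Vector Space Methods*, Wiley, New York, 1969, Chap. 5.

[11] Levi-Civita, T., "Sur la régularisation du problème des trois corps," *Acta Mathematica*, Vol. 42, 1920, pp. 99–144.

[12] Erdélyi, T., "Inequalities for Exponential Sums," arXiv:1602.02315, 2016.

[13] Novikov, D., and Yakovenko, S., "Trajectories of Polynomial Vector Fields and Ascending Chains of Polynomial Ideals," *Annales de l'Institut Fourier*, Vol. 49, No. 2, 1999, pp. 563–609.

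## Appendix: Two Inequalities For Affine Functions

Every affine vector function $f$ on an interval $J$ satisfies the elementary sharp inequalities

$$\langle|f|^2\rangle_J\le\tfrac32\langle|f|\rangle_J^2,\qquad\sup_J|f|\le(1+\sqrt2)\langle|f|\rangle_J.\tag{15}$$

First let $f$ be scalar. If it does not change sign, the inequalities hold with the smaller constants $4/3$ and $2$. Otherwise, rescaling and reflection reduce to $f(y)=y-c$ on $[0,1]$, with $\frac12\le c\le1$. Then

$$m\equiv\langle|f|\rangle=c^2-c+\tfrac12,\qquad\langle f^2\rangle=m-\tfrac16,\qquad\sup|f|=c.$$

The two claims become $(3m-1)^2\ge0$ and $(c-1/\sqrt2)^2\ge0$, and equality is attained in each for some $c$ in this range. For vector $f$, the first inequality follows from Eq. (4). The second follows by projecting $f$ on its direction at a point of maximum magnitude.
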